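# Nearly tight sample bounds for data-driven safety verification of Lipschitz systems with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to verify safety over a long horizon $H$ for an unknown system $x^+=f(x)+w$ in dimension $n\ge2$. Only a Lipschitz bound $L$ on $f$ is known, and the law of $w$ is arbitrary. As in the scenario approach of Salamati, Lavaei, Soudjani and Zamani, $N$ states are drawn independently and each is simulated $\hat N$ times. A verifier must accept systems that have a polynomial barrier certificate of fixed degree for failure probability $\rho$. It must reject systems whose failure probability exceeds a fixed $\rho'>\rho$. For bounded safe sets and uniform sampling, we prove that $H^n$ states and $H^{n+1/2}$ transitions suffice, up to logarithmic factors. Both amounts are also necessary, up to such factors, for every sampling distribution. The lower bounds hold for $L\ge7$, degree at least two, and suitable concentric balls as initial and safe sets. In the same setting, any procedure that establishes the existence of the polynomial certificate needs order $H^{n+1}$ transitions.

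## 1 Introduction

Safety-critical systems often have to be verified without a reliable model. When a model is available, a barrier certificate bounds the probability of reaching an unsafe set through an inequality on one-step expectations [1, 2, 3]. When only a simulator is available, the guarantee has to be inferred from finitely many transitions, and their number becomes the main cost.

Salamati, Lavaei, Soudjani and Zamani [4] combine barrier certificates with scenario programming [5, 6]. They sample $N$ states, estimate the expectation at each state from $\hat N$ noise realizations, and extend the inequality to all states by Lipschitz continuity. Once the certificate is normalized, the available slack is at most $1/H$. Their prescriptions then amount to about $H^n$ states and $\hat MH^2$ realizations per state, where $\hat M$ is an assumed variance bound. All their case studies, and their explicit Lipschitz estimates, concern additive noise. We ask how far $N$ and $\hat N$ can be reduced for this class.

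**Related Literature.** Wait-and-judge and repetitive scenario techniques lower the sample sizes of [4] while still certifying the barrier inequality [7, 8]. Known dynamics with unknown noise are treated in [9, 10]. The authors of [10] also observe that the pointwise Chebyshev step in [4] needs further justification for a data-dependent certificate. Our proofs use no result of [4]. For deterministic systems, [11] adapts the sampling density to the level of the certificate, and [12] gives minimax bounds for recovering reachable sets. Lower bounds for finite chance-constrained Markov decision processes appear in [13]. We know of no earlier work that identifies the horizon exponent for Lipschitz systems with arbitrary additive noise.

Several of our tools have classical sources:

- Paying for estimation error with conditional variance follows the total-variance argument of [14].
- Adding a small corrector to a certificate is the perturbed Lyapunov function method [15].
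- Location estimates from the phase of an empirical characteristic function are studied in [16], and phase unwrapping in [17].
- Lemma 4 uses a concentration-function bound of Esseen's type [18].
- The main lower bound uses targeting by sensitive dependence [19] and a second-moment computation for hidden paths, as in [20].

**Contributions.** We fix the dimension $n\ge2$, the Lipschitz bound, the polynomial degree, the confidence, and the thresholds $\rho<\rho'$, and let $H$ grow.

1. For bounded safe sets and uniform sampling, about $H^n$ states with about $\sqrt H$ realizations each suffice. No moment or density assumption on the noise is needed (Theorem 1).
2. For concentric balls, $L\ge7$ and degree at least two, neither $N\approx H^n$ nor $N\hat N\approx H^{n+1/2}$ can be improved by more than logarithmic factors. This holds for every verifier and every sampling distribution in the scheme of [4] (Theorem 2).
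3. In that setting, establishing that a polynomial certificate exists, which is the route of [4], costs order $H^{n+1}$ transitions or more (Theorem 3).

The half-integer exponent comes from a trade-off. Concentrated noise allows $f$ to be measured accurately at each state. Diffuse noise spreads the trajectory over many states, so that measurement errors average out. The two effects balance at a noise width of $H^{-1/2}$.

**Outline.** Section 2 states the problem. Section 3 describes the verifier, and Section 4 proves its guarantee. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ and rates in $o(\cdot)$ depend only on the fixed parameters of Section 2.4. They never depend on the system or on the sampling distribution. Throughout, $H$ is sufficiently large.

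We use the standard inequalities of Hoeffding, Bernstein, Chernoff and McDiarmid [21]. We also use the bounds $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ on total variation distance [22].

### 2.2 System Definition

**Definition 1.** A *system* is a recursion
$$x(t+1)=f(x(t))+w(t),$$
where $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and the $w(t)$ are i.i.d. with an arbitrary Borel law. We write $x^+=f(x)+w$.

Let $X=[-2,2)^n$. The safe set $X_s\subseteq[-1,1]^n$ is Borel, and $X_u=\mathbb R^n\setminus X_s$. The initial set $X_{in}\subseteq X_s$ has nonempty interior. The *risk* of a system is
$$\sup_{x(0)\in X_{in}}\Pr\big(x(t)\in X_u\text{ for some }t\le H\big).$$

A *design* $(\mathbb P,N,\hat N)$ draws $x_1,\dots,x_N$ independently from a distribution $\mathbb P$. It records these states and $x^+_{ij}=f(x_i)+w_{ij}$ for $j\le\hat N$, with independent noises $w_{ij}$. This is the scheme of [4, Algorithm 1]. The case $\hat N=1$ gives i.i.d. state pairs.

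### 2.3 Safety Verification via Barrier Certificates

**Definition 2.** A *certificate of level $\rho$* is a Borel function $B:\mathbb R^n\to[0,\infty)$ with a constant $c\ge0$ such that
$$B\ge1\text{ on }X_u,\qquad \mathbb EB(x^+)\le B(x)+c\text{ on }X_s,\qquad \sup_{X_{in}}B+cH\le\rho .$$
It has *degree $k$* if $B$ agrees on $X$ with a polynomial of degree at most $k$.

This corresponds to the certificate of [4] divided by its threshold $\lambda$.

**Lemma 1** ([1, 3]). *A certificate of level $\rho$ implies that the risk is at most $\rho$.*

*Proof.* Let $\tau$ be the hitting time of $X_u$. The process $B(x(t\wedge\tau))-c(t\wedge\tau)$ is a supermartingale. Hence $\Pr(\tau\le H)\le B(x(0))+cH$. ∎

### 2.4 Problem Statement

Fix $n\ge2$, $L$, $k$, the sets above, $0<\rho<\rho'<1$, and $\beta\in(0,1/4]$. A *verifier* is a possibly randomized map from datasets to {accept, reject}. It may depend on these parameters, on $H$, and on the design.

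- It is *sound* if it accepts each system of risk greater than $\rho'$ with probability at most $\beta$.
- It is *complete* if it accepts each system that has a degree-$k$ certificate of level $\rho$ with probability at least $1-\beta$.

**Problem 1.** Determine the pairs $(N,\hat N)$ for which some distribution $\mathbb P$ admits a sound and complete verifier.

## 3 Data-driven Safety Verification

### 3.1 A finite family of candidates

Let $\mathcal P$ be the set of polynomials of degree at most $k$ that are nonnegative on $X$, at least $1$ on $X\cap X_u$, and at most $1$ on $X_{in}$. Their coefficients are uniformly bounded, because $X_{in}$ contains a ball.

For a constant $\gamma\in(0,1/2]$, put $\theta=\gamma/4$ and $\psi(b)=(1+\gamma)b-\gamma b^2$. Choose a concave $C^2$ function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le1+\gamma$. For $B\in\mathcal P$, set $V_B=\psi\circ\chi\circ B$ on $X$ and $V_B=1$ elsewhere. Then $0\le V_B\le1$ and $V_B=1$ on $X_u$. Moreover, $V_B$ is $C^2$ on $\mathbb R^n$, with gradient and Hessian $O(1)$.

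**Lemma 2.** *Let $(B,c)$ be a degree-$k$ certificate of level at most $1$, and let $Y=V_B(x^+)-V_B(x)$. Then $V_B\le(1+\gamma)^2B$, and*
$$\mathbb EY+\theta\,\mathbb EY^2\le(1+\gamma)^2c\qquad\text{for all }x\in\mathbb R^n .$$

*Proof.* The first claim follows from $\chi',\psi'\le1+\gamma$. Let $\Delta=\chi(B(x^+))-\chi(B(x))$. On $X_s$, Jensen's inequality gives $\mathbb E\Delta\le(1+\gamma)c$. On $X_u$ we have $\Delta\le0$. The second claim follows from
$$Y=\psi'(\chi(B(x)))\Delta-\gamma\Delta^2,\qquad |Y|\le2|\Delta|,$$
since $0\le\psi'\le1+\gamma$ on $[0,1]$. ∎

Fix $\gamma$ so that $\rho_1:=(1+\gamma)^2\rho+\gamma<\rho'$. Take an $H^{-2}$-net of $\mathcal P$ in the supremum norm on $X$, of size $H^{O(1)}$. For each $B$ in the net, put $V=V_B$ and $c=(\rho_1-\sup_{X_{in}}V)/H$. Call $(V,c)$ a *candidate* if $c\ge0$.

For a candidate, define
$$Y=V(x^+)-V(x),\qquad g(x)=\mathbb EY-c,\qquad v(x)=\mathbb EY^2 .$$
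The unknown functions $g$ and $v$ are $O(1)$-Lipschitz. Call the candidate *strict* if $g+\theta v\le0$ everywhere.

A system with a degree-$k$ certificate of level $\rho$ has a strict candidate. Indeed, passing to the net changes the left side in Lemma 2 by $O(H^{-2})$. The candidate's constant exceeds the right side by at least $\gamma/H-O(H^{-3})$.

### 3.2 The verifier

Set
$$\ell=(\log H)^2,\quad r=\frac1{H\ell^4},\quad m=\lceil\ell^2r^{-1/2}\rceil,\quad \varepsilon=r^{4/5},\quad \eta=r\ell^3 .$$
Note that $\ell/m\le r^{1/2}/\ell$ and $\eta H\to0$.

Partition $X$ into $N_c$ half-open cubes, called *cells*. Their side is the largest number at most $r/((L+1)\sqrt n)$ that divides $4$. Thus $N_c$ has order $r^{-n}$, and $N_c\ge r^{-2}$. The value of $f$ changes by at most $r$ within a cell, and also between the centers $x_C$ of adjacent cells. Split the first $3m$ transitions starting in each cell into three *batches* of size $m$.

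**Screening.** For a candidate and $t\in\{0,\theta/2\}$, let $S_C^t$ be the average of $Y-c+tY^2$ over batch 1 of all cells whose centers are within $r^{5/6}$ of $x_C$. Discard the candidate if $S_C^{\theta/2}>\varepsilon$ for some $C$. Otherwise, let $\mathcal A$ be the union of the cells with $S_C^0\ge-2\varepsilon$.

**Frequencies.** Let $\Omega=\lfloor1/(4r)\rfloor$. For an integer $1\le\omega\le\Omega$, let $Z^b_{C,j}(\omega)$ be the average of $\exp(\mathrm i\omega\langle x^+,\mathbf e_j\rangle)$ over batch $b$ of $C$. Using one fixed cell $C_0$, put
$$\hat A_j=\max_\omega\ \omega\,|Z^1_{C_0,j}(\omega)|^2,$$
and let $\omega_j$ be a maximizer.

**Two-step statistics.** Let $z_1,\dots,z_m$ be the successor states in batch 2 of $C$. We construct a statistic $T_C$ that controls the unobserved quantity
$$\Gamma_C=\frac1m\sum_{i:\,z_i\in\mathcal A}g(z_i).$$

*Diffuse case: $\hat A_j<r^{-1/2}$ for some $j$.* Fix such a $j$ and a coordinate $j'\ne j$. For each $z_i\in\mathcal A$ in turn, consider the row of cells through $z_i$ in direction $j'$. Assign to $z_i$ the nearest cell of this row that has not yet been assigned to another successor of $C$. This is possible because a row has more than $m$ cells. Let $T_C$ be $m^{-2}$ times the sum of $Y-c+\frac\theta2Y^2$ over batch 3 of all assigned cells.

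*Concentrated case: $\hat A_j\ge r^{-1/2}$ for every $j$.* Fix a spanning tree of the adjacency graph of the cells. Choose an argument of $Z^3_{C,j}(\omega_j)$ at the root. At each other cell, choose the argument nearest to that of its parent. Dividing these arguments by $\omega_j$ defines the $j$th coordinate of a vector $\hat f(C)$. Put
$$\hat g(C)=\frac1{mN_c}\sum_{C'}\ \sum_{x^+\text{ in batch 2 of }C'}V\big(x^++\hat f(C)-\hat f(C')\big)-V(x_C)-c .$$
Let $a_{C'}$ be the fraction of $z_1,\dots,z_m$ that lie in $C'$, and set
$$T_C=\sum_{C'\subseteq\mathcal A}a_{C'}\,\hat g(C').$$

> **Algorithm 1.**
> 1. Reject if some cell contains fewer than $3m$ transitions.
> 2. Screen the candidates and compute the frequencies.
> 3. Accept if some remaining candidate has $T_C\le\eta$ for every cell $C$. Otherwise reject.

## 4 Safety Guarantee over Unknown Stochastic Systems

In Lemmas 3–5 we condition on the sampled states and assume that step 1 does not reject. The three batches are then independent. We write "w.h.p." for "with probability at least $1-H^{O(1)}e^{-\ell}$". This allows union bounds over all cells, candidates, coordinates and frequencies.

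Consider independent transitions from given states $x_i$, and let $t\in\{0,\theta/2\}$. The bounded variable $Y_i+tY_i^2$ has variance at most $4v(x_i)$. Bernstein's inequality therefore gives, w.h.p.,
$$\Big|\sum_i\big(Y_i-c+tY_i^2\big)-\sum_i(g+tv)(x_i)\Big|\le\frac\theta8\sum_iv(x_i)+O(\ell).\tag{1}$$

**Lemma 3.** *W.h.p., no strict candidate is discarded, and every remaining candidate satisfies*
$$g\le2\varepsilon\text{ on }X,\qquad g\ge-7\varepsilon\text{ on }\mathcal A,\qquad g\le0\text{ on }X\setminus\mathcal A .$$

*Proof.* Since $n\ge2$, each $S_C^t$ averages at least a constant times $mr^{-1/3}\ge\ell^2r^{-5/6}$ transitions. Also $r^{5/6}=o(\varepsilon)$. By (1) and Lipschitz continuity,
$$|S_C^t-g(x)-tv(x)|\le\tfrac\theta8v(x)+o(\varepsilon)\qquad(x\in C).$$
Thus a strict candidate has $S_C^{\theta/2}\le o(\varepsilon)$.

Every remaining candidate has $g+\frac\theta4v\le2\varepsilon$ on $X$. This gives the first inequality, and also $\frac\theta8v\le\varepsilon-g/2$. On $\mathcal A$ we obtain $g\ge-3\varepsilon+g/2-o(\varepsilon)$, so $g\ge-7\varepsilon$. On $X\setminus\mathcal A$ we obtain $g\le-\varepsilon-g/2+o(\varepsilon)$, so $g\le0$. ∎

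Let $\varphi_j$ be the characteristic function of the $j$th noise coordinate. The next lemma shows that either some frequency carries a strong signal, or the successors are well spread.

**Lemma 4.** *W.h.p., the following hold for every $j$.*

*(a) If $\hat A_j\ge r^{-1/2}$, then $\omega_j|\varphi_j(\omega_j)|^2\ge\hat A_j/2$.*

*(b) Cut $\mathbb R^n$ into slabs perpendicular to $\mathbf e_j$, aligned with the cells and of the same width. For any cell, let $n_s$ count its batch-2 successors in slab $s$. Then*
$$m^{-2}\sum_sn_s^2=O\big(r\max\{\hat A_j,r^{-1/2}\}\log H\big).$$

*Proof.* Since $\omega r\le1/4$, for each batch we have
$$\mathbb EZ^b_{C,j}(\omega)=\varphi_j(\omega)e^{\mathrm i\omega f_j(x_C)}\zeta,\qquad 0.96\le|\zeta|\le1,\quad|\arg\zeta|\le\omega r.\tag{2}$$
Here $\zeta$ is the average of $e^{\mathrm i\omega(f_j(x_i)-f_j(x_C))}$ over the states of the batch. By Hoeffding's inequality, w.h.p.
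$$\sqrt\omega\,|Z-\mathbb EZ|=O\big(r^{-1/2}\sqrt{\ell/m}\big)=o(r^{-1/4}).$$
This proves (a). It also shows that
$$A_j:=\max_{1\le\omega\le\Omega}\omega|\varphi_j(\omega)|^2\le2\max\{\hat A_j,r^{-1/2}\}.$$

If two successors share a slab, the $j$th coordinates of their noises differ by at most $3r\le1/\Omega$. The Fejér kernel $\sum_{|\omega|<\Omega}(1-|\omega|/\Omega)e^{\mathrm i\omega t}$ is nonnegative, and it is at least $\Omega/2$ for $|t|\le1/\Omega$. Hence the probability of sharing a slab is at most
$$q:=\frac2\Omega\sum_{|\omega|<\Omega}|\varphi_j(\omega)|^2\le\frac2\Omega\big(1+2A_j(1+\log\Omega)\big).$$
Thus $\mathbb E\sum n_s^2\le m+m^2q$.

Changing one successor changes $(\sum n_s^2)^{1/2}$ by at most $\sqrt2$. McDiarmid's inequality gives $m^{-2}\sum n_s^2=O(q+\ell/m)$ w.h.p. Since $\ell/m\le r^{1/2}$, part (b) follows. ∎

**Lemma 5.** *W.h.p., every remaining candidate satisfies $\Gamma_C\le T_C+o(\eta)$ for all $C$. A strict candidate also satisfies $T_C\le o(\eta)$.*

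*Proof. Diffuse case.* A successor in slab $s$ is assigned a cell within distance $O(rn_s)$, because fewer than $n_s$ cells of its row are already taken. By Lemma 4(b), the sum of these distances, divided by $m$, is
$$O\Big(\frac rm\sum_sn_s^2\Big)=O(mr^{3/2}\log H)=O(r\ell^{5/2})=o(\eta).$$
Hence $m^{-2}\sum g(x_i)=\Gamma_C+o(\eta)$, where the sum runs over the transitions used in $T_C$.

The assigned cells are distinct, and they are determined by batches 1 and 2. So (1) applies conditionally to batch 3. Since $\ell/m^2\le r$, it yields
$$m^{-2}\sum g(x_i)-O(r)\le T_C\le m^{-2}\sum(g+\theta v)(x_i)+O(r).$$
Both claims follow.

*Concentrated case.* Condition on batch 1. Fix $j$, and write $\omega=\omega_j$, $\varphi=\varphi_j(\omega)$, $Z_C=Z^3_{C,j}(\omega)$. Put
$$\Delta_C=\frac{Z_C}{\mathbb EZ_C}-1,\qquad e_{C,j}=\frac{\operatorname{Im}\Delta_C}{\omega}.$$
By (2), each $\Delta_C$ averages $m$ independent centered variables bounded by $3/|\varphi|$. Lemma 4(a) and Hoeffding's inequality give, w.h.p.,
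$$|\Delta_C|^2=O\Big(\frac{\omega\ell}{m\hat A_j}\Big)=O(\omega r/\ell)=o(1).\tag{3}$$
Lemma 4(a) also gives $\omega|\varphi|\ge\hat A_j/2$. So for any real weights $u=(u_C)$ determined by batches 1 and 2, w.h.p.
$$\Big|\sum_Cu_Ce_{C,j}\Big|=O\big(\|u\|\,r^{1/4}/\hat A_j\big).\tag{4}$$
In particular, the vectors $e_C=(e_{C,j})_j$ are $O(r^{3/4})$, and their average over all cells is $O(r)$.

By (2), one argument of $Z_C$ is
$$\arg\varphi+\omega f_j(x_C)+\arg\zeta_C+\operatorname{Im}\log(1+\Delta_C).$$
On adjacent cells these numbers differ by at most $3\omega r+o(1)<\pi$. The spanning-tree procedure therefore recovers them up to one common constant. Expanding the logarithm and using (3), we get
$$\hat f(C)=f(x_C)+b+e_C+O(r),$$
with a vector $b$ that does not depend on $C$.

Let $\Phi(y)=\mathbb EV(y+w)$. Its gradient and Hessian are $O(1)$. Given batches 1 and 3, a term of $\hat g(C)$ coming from the cell $C'$ has mean
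$$\Phi\big(f(x_C)+e_C-e_{C'}+O(r)\big),$$
since $b$ cancels. W.h.p., the average of the $mN_c$ terms is within $O(\sqrt{\ell/(mN_c)})=O(r)$ of its conditional mean. Taylor's theorem and the bounds on $e_C$ now give
$$\hat g(C)=g(x_C)+\langle\nabla\Phi(f(x_C)),e_C\rangle+O(r).$$

Consequently,
$$T_C-\Gamma_C=\sum_j\sum_{C'\subseteq\mathcal A}a_{C'}\,\partial_j\Phi(f(x_{C'}))\,e_{C',j}+O(r).$$
The weights depend only on batches 1 and 2. Lemma 4(b) gives $\|a\|^2=O(r\hat A_j\log H)$ for each $j$. By (4), the $j$th inner sum is
$$O\Big(r^{1/4}\sqrt{r\log H/\hat A_j}\Big)=O(r\sqrt{\log H}).$$
Thus $|T_C-\Gamma_C|=o(\eta)$. A strict candidate has $\Gamma_C\le0$, which finishes the proof. ∎

**Theorem 1.** *In the setting of Section 2, let $\mathbb P$ be uniform on $X$. For all sufficiently large $H$, Algorithm 1 is sound and complete whenever*
$$N\ge H^n(\log H)^{8n+4}\qquad\text{and}\qquad N\hat N\ge H^{n+1/2}(\log H)^{8n+10}.$$

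*Proof.* The hypotheses imply $N/N_c\ge8\ell$ and $N\hat N/N_c\ge6m$. By Chernoff's bound, w.h.p. every cell receives at least $N/(2N_c)$ states, and hence at least $3m$ transitions. Completeness follows from Section 3.1 and Lemmas 3 and 5.

For soundness, associate with each candidate the deterministic function
$$h(x)=\max\big\{-7\varepsilon,\ \min\{g(x),\,2\varepsilon,\,\operatorname{dist}(x,\mathbb R^n\setminus X)\}\big\}.$$
It is $O(1)$-Lipschitz and takes values in $[-7\varepsilon,2\varepsilon]$. Since $\varepsilon\sqrt{\ell/m}\le r$, Hoeffding's inequality gives, w.h.p.,
$$\mathbb Eh(x^+)\le\frac1m\sum_{i=1}^mh(z_i)+O(r)\qquad(x\in C),\tag{5}$$
where the $z_i$ are the batch-2 successors of $C$.

Suppose that (5) and the conclusions of Lemmas 3 and 5 hold, and that a candidate causes acceptance. Lemma 3 gives
$$h\ge g\text{ on }X_s,\qquad h\le g\,\mathbf 1_{\mathcal A}\text{ on }\mathbb R^n .$$
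By (5) and Lemma 5, every $x\in C$ then satisfies $\mathbb Eh(x^+)\le\Gamma_C+O(r)\le2\eta$.

The function $W=V+h+7\varepsilon$ is nonnegative, and it is at least $1$ on $X_u$. On $X_s$,
$$\mathbb EW(x^+)=V(x)+g(x)+c+\mathbb Eh(x^+)+7\varepsilon\le W(x)+c+2\eta .$$
By Lemma 1, the risk is at most $\rho_1+9\varepsilon+2\eta H$, which is less than $\rho'$. A system of risk greater than $\rho'$ is therefore rejected w.h.p. ∎

**Remark 1.** The verifier proves that $W$ is a certificate, but it never computes $W$. Nor does it prove that $V$ is a certificate. Theorem 3 shows that giving up the polynomial certificate is necessary for this sample size.

## 5 Lower Bounds on the Number of Samples

Auxiliary symbols are redefined in this section, and we impose the following assumption.

**Assumption 1.** We have $k\ge2$, $L\ge7$, $X_s=\{\|x\|<1\}$ and $X_{in}=\{\|x\|\le r_0\}$, where $r_0>0$ and $r_0^2<\rho$.

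Fix $\kappa>0$ such that
$$r_0^2+5\kappa\le\rho,\qquad 16\kappa/r_0^2\le(1-\rho')/3,$$
and put $\sigma=\sqrt{\kappa/H}$. Call a system a *reference system* if $\mathbb E\|x^+\|^2\le\|x\|^2+5\sigma^2$ everywhere. For such a system, $\|x\|^2$ is a certificate of level $\rho$.

A sound and complete verifier separates a reference system from any mixture of systems of risk greater than $\rho'$. The two data laws must therefore satisfy
$$\mathrm{TV}\ge1-2\beta\ge\tfrac12.\tag{6}$$

We will twice hide a finite set. For a constant $u>0$ and $x_*\in X_{in}$, let
$$S=\{x_*+iu\,\mathbf e_1:\ 0\le i\le\lceil2/u\rceil\}.$$
Averaging over a uniform $x_*\in X_{in}$ shows that, for any $\mathbb P$ and $\alpha>0$, some $x_*$ satisfies
$$\mathbb P\{x:\operatorname{dist}(x,S)\le\alpha\}=O(\alpha^n).\tag{7}$$

**Theorem 2.** *Under Assumption 1, there is a constant $a>0$ with the following property for all sufficiently large $H$. Every design $(\mathbb P,N,\hat N)$ that admits a sound and complete verifier satisfies*
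$$N\ge aH^n\qquad\text{and}\qquad N\hat N\ge\frac{aH^{n+1/2}}{(\log H)^{n+2}} .$$

*Proof of the first bound.* Let $q=\kappa/(u^2H)$ and $w=u(\xi-q)\mathbf e_1$, where $\xi$ is Bernoulli with parameter $q$. With this noise, the identity map gives a reference system. Choose $S$ by (7) with $\alpha=qu$, and compare the identity with
$$f(x)=x+\big(qu-\operatorname{dist}(x,S)\big)_+\mathbf e_1 .$$
Started at $x_*$, this system moves along $S$, advancing one point with probability $q$ at each step. It is unsafe after at most $\lceil2/u\rceil$ advances.

A binomial variable with parameters $H$ and $q$ has mean $\kappa/u^2$ and variance at most its mean. By Chebyshev's inequality, the risk exceeds $\rho'$ if $u$ is a small enough constant. The two datasets can be coupled to agree unless a sampled state is within $qu$ of $S$. Thus $\mathrm{TV}=O(NH^{-n})$, and (6) gives the bound.

*Proof of the second bound.* By the first bound we may assume $\hat N\le\sqrt H$. Suppose that $N\hat N<aH^{n+1/2}/(\log H)^{n+2}$ for a small constant $a$.

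The construction gives an outward push on a collection of short, thin boxes at random positions. A perturbation too narrow to be sampled, amplified by the dynamics, steers the trajectory to these boxes.

*Step 1: the reference system.* Fix a constant $M\ge1$ with $1200/(M\kappa)\le(1-\rho')/3$, and set
$$p=\lceil(n+2)\log_2H\rceil,\quad s=\sigma\sqrt{p+2},\quad\alpha=Ms^2,\quad\delta=2^{1-p}\sigma .$$
Write $x=(y_1,y_2,z)$ with $z\in\mathbb R^{n-2}$, and define
$$D=\{y_1\in[r_0/2,1],\ |y_2|\le3\sigma,\ \|z\|\le\alpha\},$$
$$D_0=\{y_1\in[r_0/2,1],\ \|(y_2,z)\|\le\delta\}.$$
A uniformly random rotation sends any fixed point into $D$ with probability $O(\sigma\alpha^{n-2})$, and into $D_0$ with probability $O(\delta)$. By Markov's inequality, we can choose orthonormal coordinates in which
$$\mathbb P(D)=O(\sigma\alpha^{n-2}),\qquad\mathbb P(D_0)=O(\delta).$$
This choice does not affect $X_{in}$, $X_s$ or $\|x\|^2$.

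Let $w$ be $\mathbf e_1$ times a $\mathcal N(0,\sigma^2)$ variable, and put
$$f_0(x)=(y_1,F(y_2),z),\qquad F(y)=\max\{0,\min\{2y,\,6\sigma-4y\}\}.$$
The function $F$ is $4$-Lipschitz, doubles every point of $[0,\sigma]$, and vanishes on $[3\sigma/2,\infty)$. Since $0\le F\le2\sigma$, this is a reference system.

*Step 2: the alternatives.* Split $[r_0/2,1)$ into $J=\lceil(1-r_0/2)/s\rceil$ equal intervals $I_j$. Their length lies in $[s/2,s]$. Call $I_j$ *heavy* if $\mathbb P(D\cap\{y_1\in I_j\})>M\,\mathbb P(D)/J$, and *light* otherwise. At most $J/M$ intervals are heavy.

Let $K=\lfloor\sigma/(8\alpha)\rfloor$. For a light interval, consider the $2K$ disjoint boxes
$$\{y_1\in I_j,\ \|(y_2-t,z)\|<\alpha\}\subseteq D,\qquad t=\tfrac32\sigma+2i\alpha,\quad0\le i<2K .$$
The $K$ boxes of smallest mass each have mass at most
$$M\,\mathbb P(D)/(JK)=O(s\alpha^{n-1}).\tag{8}$$
Choose $t_j$ uniformly among their $K$ positions, independently over $j$. For heavy intervals put $t_j=2\sigma$. In all cases $t_j\in[3\sigma/2,2\sigma]$.

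Define the push $b_t$ and the steering term $d_t$ by
$$b_t(x)=\max_{j\text{ light}}\min\big\{\operatorname{dist}(y_1,I_j^c),\ (\alpha-\|(y_2-t_j,z)\|)_+\big\},$$
$$d_t(x)=\max_j\min\big\{\operatorname{dist}(y_1,I_j^c),\ 2^{-p}t_j,\ (\delta-2\|(y_2,z)\|)_+\big\}.$$
They are $1$-Lipschitz and $2$-Lipschitz, respectively. Hence $f_t=f_0+b_t\mathbf e_1+d_t\mathbf e_2$ is $7$-Lipschitz.

*Step 3: every $f_t$ has risk greater than $\rho'$.* Consider a state $(Y,0,0)$ with $Y\in I_j$ at distance at least $\delta$ from the endpoints of $I_j$. The first step sets $y_2=2^{-p}t_j\ge3\delta/4$, where $d_t$ vanishes. The next $p$ steps double $y_2$ until it equals $t_j$. One further step applies the push and resets $y_2$ to zero. No earlier step has a push, because $y_2\le\sigma$ and $\alpha\le\sigma/2$. Call these $p+2$ steps a *round*.

Start at $(Y_0,0,0)$, where $Y_0\in[3r_0/4,r_0]$ is the midpoint of an interval. Let $Y_i$ be the first coordinate at time $i(p+2)$. Let $\tau$ be the first $i$ for which $Y_i$ is outside $[r_0/2,1)$ or at distance less than $\delta$ from an endpoint. For $i<\tau$,
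$$Y_{i+1}=Y_i+W_i+E_i,\qquad0\le E_i\le\alpha .$$
Here $E_i$ is the push. The sum $W_i\sim\mathcal N(0,s^2)$ of the round's noises is independent of the past.

Suppose that $Y_i$ lies in a light interval. The displacement before the push is Gaussian with standard deviation in $[s/2,s]$. It places $y_1$ in the middle half of the same interval with probability at least $e^{-2}/(4\sqrt{2\pi})>1/100$. In that event $E_i=\alpha$. So the conditional mean of $E_i$ is at least $Ms^2/100$.

To handle heavy intervals, let $U$ be the $s$-neighborhood of their union. Its length is at most $3sJ/M\le6/M$. Define a convex function $\Psi$ by
$$\Psi'(y)=1+\frac M6\operatorname{length}\big(U\cap(-\infty,y]\big)\in[1,2].$$
We have $\Psi(Y_{i+1})\ge\Psi(Y_i+W_i)+E_i$. On a light interval, Jensen's inequality shows that $\Psi$ gains at least $Ms^2/100$ in conditional mean. On a heavy interval, the curvature of $\Psi$ gives a gain of at least
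$$\frac M{12}\,\mathbb E\min\{W_i^2,s^2\}\ge\frac{Ms^2}{48}.$$

Let $R=\lfloor H/(p+2)\rfloor$, so that $\kappa/2\le Rs^2\le\kappa$. Summing the gains up to $\tau\wedge R$ gives
$$\frac{Ms^2}{100}\,\mathbb E[\tau\wedge R]\le2\,\mathbb E(Y_{\tau\wedge R}-Y_0)_+\le2\Big(1+\alpha+\mathbb E\max_{i<R}|W_i|\Big)\le6 ,$$
where we used $\mathbb E\max_{i<R}|W_i|\le\sqrt{Rs^2}\le1$. We can now bound the three ways of not reaching $Y_\tau\ge1$ within $R$ rounds.

- The last display gives $\Pr(\tau>R)\le1200/(M\kappa)\le(1-\rho')/3$.
- Since $E_i\ge0$, Kolmogorov's inequality bounds the probability of stopping below $r_0/2$ by $16\kappa/r_0^2\le(1-\rho')/3$.
- Each $Y_i$ with $i\ge1$ has density at most $1/\sigma$. The probability of stopping near an endpoint is at most $2R(J+1)\delta/\sigma=o(1)$.

The risk is therefore at least $1-\frac23(1-\rho')-o(1)>\rho'$.

*Step 4: the alternatives cannot be detected.* The term $d_t$ is supported in $D_0$. Removing it changes the data law by at most $N\,\mathbb P(D_0)=o(1)$ in total variation.

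Let $\Lambda_t$ be the likelihood ratio of the data under $f_0+b_t\mathbf e_1$ relative to $f_0$. The formula for Gaussian shifts gives
$$\mathbb E_0[\Lambda_t\Lambda_{t'}]=\Big(\int\exp\big(\hat Nb_tb_{t'}/\sigma^2\big)\,d\mathbb P\Big)^N .$$
Since $\hat N\le\sqrt H$, we have $\hat N\alpha^2/\sigma^2\le1$. The product $b_tb_{t'}$ vanishes outside the boxes with $t_j=t_j'$. Using (8) and $e^y\le1+2y$ on $[0,1]$, we obtain
$$\mathbb E_0[\Lambda_t\Lambda_{t'}]\le\exp\big(\mu\,\#\{j\text{ light}:t_j=t_j'\}\big),$$
where
$$\mu=O\big(N\hat N\,s\,\alpha^{n+1}\sigma^{-2}\big)=O\big(N\hat N\,p^{n+3/2}H^{-n-1/2}\big)=O(a/\sqrt p).$$

For independent $t$ and $t'$, the coincidences are independent and each has probability $1/K$. Also $J/K=O(\sqrt p)$. The mixture over $t$ therefore satisfies
$$1+\chi^2\le\exp\big((e^\mu-1)J/K\big)\le\exp(O(a)).$$
For small $a$ this gives $\chi^2\le1/4$. The mixture of the systems $f_t$ is then within total variation $1/4+o(1)$ of the reference system. This contradicts (6). ∎

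The last result shows that certifying the barrier inequality is more expensive than certifying safety.

**Theorem 3.** *Let Assumption 1 hold. Suppose that a complete verifier accepts with probability at most $\beta$ whenever the system has no degree-$k$ certificate of level $\rho'$. Then, for every design and all sufficiently large $H$, $N\hat N\ge aH^{n+1}$ with a constant $a>0$.*

*Proof.* Use the Gaussian noise of Step 1. The identity map gives a reference system. With constants $u$ and $M$ chosen below, put $\alpha=M/H$, choose $S$ by (7), and let
$$f(x)=x+\big(\alpha-\operatorname{dist}(x,S)\big)_+\mathbf e_1 .$$
Suppose that this system has a degree-$k$ certificate $B$ of level $\rho'$. Apply Lemma 2 with a constant $\gamma$ for which $\rho'':=(1+\gamma)^2\rho'<1$. Then $V=V_B$ satisfies
$$V(x_*)\le\rho'',\qquad V(x_*+2\mathbf e_1)=1,\qquad\mathbb EV(x^+)\le V(x)+1/H\ \text{ for all }x .$$

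By the mean value theorem, $\partial_1V\ge(1-\rho'')/2$ somewhere between $x_*$ and $x_*+2\mathbf e_1$. The Hessian of $V$ is $O(1)$, uniformly in $B$. So if $u$ is a small enough constant, some $x\in S$ has $\partial_1V(x)\ge(1-\rho'')/4$. At this point,
$$\mathbb EV(x^+)-V(x)\ge\alpha(1-\rho'')/4-O(\alpha^2+\sigma^2)>1/H$$
for a large constant $M$ and large $H$. This is a contradiction, so no such certificate exists.

The two data laws must therefore satisfy (6). By (7), their Kullback–Leibler divergence is
$$O(N\hat N\alpha^{n+2}/\sigma^2)=O(N\hat NH^{-n-1}).$$
Pinsker's inequality completes the proof. ∎

**Remark 2.** The lower bounds use only the quadratic certificate $\|x\|^2$ and zero-mean noise of variance $O(1/H)$. They remain valid if the verifier is told the noise law. The hard systems depend on $H$ and $\mathbb P$, and their noise is supported on a line. We make no lower-bound claim for a fixed nondegenerate noise law or for adaptively chosen states.

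## 6 Conclusion

For Lipschitz systems with additive noise in dimension $n\ge2$, under Assumption 1, Theorems 1 and 2 solve Problem 1 up to logarithmic factors. The feasible designs are those with $N\gtrsim H^n$ and $N\hat N\gtrsim H^{n+1/2}$. Thus the number of states used in [4] cannot be reduced by a power of $H$. The number of realizations per state can be reduced to about $\sqrt H$ without a variance bound, but only by verifying safety without establishing the polynomial certificate.

The results are asymptotic, and the logarithmic factors in Theorem 1 are too large for direct numerical use. Reducing them, and finding the exponents for adaptive sampling and for controller synthesis, remain open.
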